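# A UNIVERSAL ATTACK ON FREQUENCY ESTIMATORS THAT SUPPORT DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a stream fixed in advance, about $1/\epsilon$ counters suffice to estimate frequencies up to an $\epsilon$ fraction of the total count. With about $1/\epsilon^2$ counters, Count-Min Sketch also withstands an adversary who knows its hash functions. One may hope that a different algorithm, perhaps a cryptographic one, avoids this quadratic cost.

We show that none does. A single polynomial-time attack breaks every substantially smaller estimator that supports deletions, provided that the adversary can read its memory once or rerun it from one snapshot. The estimator need not be linear, and it may use any cryptography. More generally, for every scale-invariant Lipschitz estimation problem, we reduce attacking an arbitrary algorithm to attacking a known real matrix. The resulting space bound is tight up to a constant factor and a polynomially small change in the error.

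We also give two attacks that use unbounded computation. One breaks algorithms with short random seeds through ordinary queries. The other shows that a public random oracle alone gives essentially no advantage over deterministic linear sketches, even for exact problems.

## 1 INTRODUCTION

A frequency estimator maintains a vector $x\in\mathbb N^{\Omega}$ under insertions and deletions, and reports any requested coordinate up to error $\epsilon\|x\|_1$. Count-Min Sketch (CMS) does this for $Q$ non-adaptive operations with $O(\epsilon^{-1}\log Q)$ counters (Cormode and Muthukrishnan (2005)).

The paper *Adversarial Robustness of Count-Min Sketch*, cited below as ARCMS, shows that CMS resists adaptive adversaries once it has $O(\epsilon^{-2}\log\min\{|\Omega|,Q\})$ counters. It also gives efficient attacks on instances with few rows. Those attacks are specific to CMS, so they leave open whether the extra factor of $1/\epsilon$ is inherent. Without deletions it is not (Misra and Gries (1982)). ARCMS also leaves open whether the stronger $\ell_2$ guarantee of Count Sketch can be secured in a similar way.

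**Adversarial robustness.** The proofs in ARCMS allow the adversary to know the hash values. They therefore give robustness in the *white-box* model of Ajtai et al. (2022), in which the algorithm has no secrets. Cryptography is known to help in this model. Against polynomial-time adversaries, lattice assumptions beat deterministic lower bounds for counting distinct elements and for exact sparse recovery (Ajtai et al. (2022); Feng and Woodruff (2023)). A lower bound that rules out cryptography must therefore come with an efficient attack.

Our attack needs less than white-box access. It takes one *snapshot* of the algorithm, runs copies of it on different continuations of the stream, and looks only at their answers.

**Our results: an efficient attack.** Let $|\Omega|\ge\epsilon^{-2}$ and $Q\ge\operatorname{poly}(1/\epsilon)$. We show that every frequency estimator that survives polynomial-time snapshot attacks with $Q$ operations needs

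$$\Omega\!\left(\frac{\log\min\{|\Omega|,Q\}}{\epsilon^{2}\log(1/\epsilon)}\cdot\log Q\right)$$

bits (Corollary 9). The enlarged CMS is thus optimal among all algorithms up to a factor of $O(\log(1/\epsilon))$. For domains of size $\operatorname{poly}(1/\epsilon)$, the optimal space is $\Theta(\epsilon^{-2}\log Q)$ bits. For the Count Sketch guarantee, nothing asymptotically beats storing all frequencies (Corollary 10).

Both bounds follow from our main result, Theorem 7, which covers every scale-invariant Lipschitz estimation problem. Suppose that, given any matrix $A$ with fewer than $d$ rows, one can find inputs $u,v$ with $Au=Av$ that require noticeably different answers. With $d$ calls to this procedure and polynomial additional time, we break every algorithm that has at most $c\,d\log Q$ bits, where $c>0$ is an absolute constant. Conversely, a $d$-row matrix with no such pair yields a deterministic algorithm with $O(d\log Q)$ bits and almost the same error. Cryptography can therefore help only when such pairs are hard to find for a known real matrix. For frequency estimation, finding them is a linear program.

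**Our results: short seeds and random oracles.** ARCMS obtains its randomness from universal hashing or from a random oracle. We prove a further lower bound for each source.

First, if all randomness comes from a short initial seed, the same space bounds hold against an ordinary black-box adversary with no snapshot (Theorem 11). This is the setting of the universal hashing result of ARCMS.

Second, consider any estimation or decision problem, with no Lipschitz assumption. If an $s$-bit algorithm is white-box robust against polynomially many calls to a random oracle, then a deterministic linear sketch with $s+8$ rows solves the problem (Theorem 13). Hence a random oracle alone cannot replace the lattice assumptions mentioned above.

The adversaries in these two theorems perform polynomially many operations but use unbounded computation. In all our results the polynomials are large and unoptimized, so the attacks are impossibility proofs and not practical exploits. We also make no claim about black-box adversaries facing an algorithm that keeps drawing fresh secret coins. The general theorem is false in that setting, because Gribelyuk et al. (2026) estimate the $\ell_2$ norm there in polylogarithmic space. They remark informally that fresh coins seem necessary, and Theorem 11 confirms this for unbounded adversaries.

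**Related results.** Earlier attacks target particular data structures (ARCMS; Markelon et al. (2023); Cohen et al. (2023)) or linear sketches (Hardt and Woodruff (2013); Gribelyuk et al. (2025)). From Hardt and Woodruff we take the plan of learning a sketch one direction at a time. The white-box lower bounds of Ajtai et al. (2022) and Efremenko et al. (2026) cover general algorithms, but their adversaries are computationally unbounded.

Deterministic linear sketches for point queries are studied by Nelson et al. (2014) and Li et al. (2018). Ganguly (2008) proved an $\Omega(\epsilon^{-2})$ bound for deterministic algorithms that work on arbitrarily long streams. Reductions from randomized algorithms to linear sketches are due to Li et al. (2014), Hosseini et al. (2019) and, for streams of polynomial length, Jiang et al. (2026). Like this line of work, we use a random stream followed by a correcting suffix. Those reductions preserve correctness on non-adaptive inputs and do not produce attacks. Our new step is to make the linear structure depend only on a prefix that the adversary has already played, so that it stays fixed while she learns it. The entropy computation behind this step is adapted from Kaimanovich and Vershik (1983).

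## 2 REVIEW OF THE STREAMING MODEL AND DETERMINISTIC SKETCHES

**Preliminaries.** Let $[k]=\{0,\dots,k-1\}$. Logarithms and entropies are in base 2, and $\mathrm{TV}$ is total variation distance. The positive and negative parts of a vector are $w^+$ and $w^-$, so $w=w^+-w^-$. We work with the domain $[n]$, which may be a subset of the actual domain $\Omega$.

**Algorithms.** An *operation* inserts one copy of an element, deletes one copy, or asks a query. A stream is *legal* if no frequency ever becomes negative. Our adversaries only play legal streams.

An algorithm has a read-only *key*, drawn at the start. The key may contain hash functions, cryptographic parameters, or an entire random oracle, and we do not charge for it. Everything else that the algorithm retains between operations is its *state*, which has $s$ bits. It may toss fresh coins during each operation. For the analysis, we extend its behavior arbitrarily to all pairs of a state and an operation.

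**Adversaries.** An adversary *wins* if the algorithm gives an invalid answer on the real stream.

- A *black-box* adversary sees only the answers.
- A *snapshot* adversary also sees only the answers. At one moment of her choice, she may run copies of the algorithm from its current state, with the same key and fresh coins. She then continues the real stream. Operations on copies count toward her total.
- A *white-box* adversary sees the states, the past coins, and the key. She accesses a random oracle through calls.

A white-box adversary can run a snapshot attack by simulating the copies, which is efficient whenever the algorithm is. If the state is a function of the key and of $x$, even a black-box adversary can run it, by undoing her updates.

**Problems.** A *problem* specifies a nonempty interval $[\mathrm{lo}_q(x),\mathrm{hi}_q(x)]$ of valid answers for each query $q$ and each $x\in\mathbb N^n$. This includes decision and promise problems.

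**Definition 2.1.** *A problem is **stable** if the functions $\mathrm{lo}_q\le \mathrm{hi}_q$ are defined on $\mathbb R^n_{\ge0}$, are 2-Lipschitz in the $\ell_1$ norm, and scale by $\lambda$ when $x$ is scaled by $\lambda\ge0$.*

The *$\epsilon$-point query* problem accepts answers in $x_i\pm\epsilon\|x\|_1$, and it is stable. Allowing errors on both sides only strengthens our lower bounds.

**Definition 2.2.** *Fix a stable problem and $\gamma\in(0,1]$. A **$\gamma$-conflict** for a real matrix $A$ with $n$ columns consists of $u,v\in\mathbb R^n_{\ge0}$ of $\ell_1$ norm at most 1, a query $q$, and a number $\theta$ such that*

$$Au=Av\qquad\text{and}\qquad \mathrm{hi}_q(v)+\gamma\le\theta\le\mathrm{lo}_q(u)-\gamma .$$

*We write $d_\gamma$ for the least number of rows of a matrix that has no $\gamma$-conflict.*

The identity matrix shows that $d_\gamma\le n$.

**Upper bounds.** We compare our lower bounds with the following two facts. The second is proved in Appendix A.

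**Fact 1** (ARCMS, Lemmas 3 and 5 and Theorem 6). *With probability $0.99$, CMS with $O(\epsilon^{-2}\log m)$ counters answers all $\epsilon$-point queries correctly, even if the adversary knows the hash values. Here $m=|\Omega|$ for universal hashing. For a random oracle, $m$ bounds the number of elements that anyone hashes.*

For $|\Omega|\le\operatorname{poly}(1/\epsilon)$, Reed–Solomon codes reduce this to $O(\epsilon^{-2})$ counters (Nelson et al. (2014)).

**Fact 2.** *For every stable problem, there is a deterministic linear sketch that uses $O((d_\gamma+1)\log(nQ/\gamma))$ bits of state on streams of length $Q$ and always answers within $2\gamma\|x\|_1$ of a valid answer.*

## 3 MAKING AN ARBITRARY ALGORITHM BEHAVE LIKE A LINEAR SKETCH

A linear sketch cannot notice a shift of its input by a vector in its kernel. We show that, after a random prefix, every small algorithm has a large set of shifts that it can hardly notice. Throughout this section, the key and the initial state are fixed and arbitrary, and the initial frequency vector is zero.

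**The prefix.** Fix integers $M\ge2$ and $T\ge1$. A *block* is a uniformly random vector in $[M]^n$, inserted coordinate by coordinate. The adversary picks $\ell$ uniformly from $\{1,\dots,T\}$, inserts $\ell$ independent blocks, and takes her snapshot. Let $X$ be the sum of these blocks, and let $\sigma_\ell$ be the resulting state.

**Trials.** A *trial at $y\in\mathbb Z^n$* starts from the snapshot and has three steps.

1. Insert $T-\ell$ fresh blocks. Let $S$ be their sum, and let $\sigma_T$ be the resulting state.
2. Apply the update vector $y-X-S$, coordinate by coordinate.
3. Ask a query.

The final frequency vector is $y$, and the trial is legal if $y\ge0$.

Let $\mu_{t,b}$ be the joint law of the final state and the sum of the blocks when $T-t$ blocks are inserted starting from state $b$. We write $\mu+w$ for a law $\mu$ with its second component shifted by $w$. For $w\in\mathbb Z^n$, define

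$$\rho(w)=\mathrm{TV}(\mu_{\ell,\sigma_\ell},\ \mu_{\ell,\sigma_\ell}+w).$$

Shifts preserve total variation distance, so $\rho(-w)=\rho(w)$ and $\rho(w+w')\le\rho(w)+\rho(w')$.

**Lemma 3.** *For a fixed prefix and query, the answers in trials at $y$ and $y'$ have total variation distance at most $\rho(y-y')$.*

*Proof.* Since $X$ is fixed, the answer is a randomized function of $(\sigma_T,S-y)$, and this function does not depend on $y$. The laws of $(\sigma_T,S-y)$ and $(\sigma_T,S-y')$ are at distance $\rho(y-y')$. $\square$

**Lemma 4.** *Let $\delta\in(0,1)$ and $T\ge200\,n\,\delta^{-2}\log(TM)$. With probability at least $0.98$ over the prefix, there is a set $D\subseteq[M]^n$ such that*

$$|D|\ge\frac{M^n}{100\cdot2^{s}}\qquad\text{and}\qquad\rho(z-z')\le\delta\ \text{ for all }z,z'\in D.$$

*Proof.* Consider a run on $T$ independent blocks $Z_1,\dots,Z_T$, with states $\sigma_0,\dots,\sigma_T$. Put

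$$S_t=Z_{t+1}+\dots+Z_T,\qquad h_t=H(S_t\mid\sigma_t,\sigma_T).$$

Then $h_T=0$ and $h_0\le n\log(TM)$. Given $\sigma_t$, the pair $(\sigma_T,S_t)$ is independent of $(\sigma_{t-1},Z_t)$. Since $S_{t-1}=Z_t+S_t$, it follows that

$$\begin{aligned}
I_t&:=I(Z_t;\ \sigma_T,S_{t-1}\mid\sigma_{t-1},\sigma_t)\\
&=I(Z_t;\ S_{t-1}\mid\sigma_{t-1},\sigma_t,\sigma_T)\\
&=H(S_{t-1}\mid\sigma_{t-1},\sigma_t,\sigma_T)-H(S_t\mid\sigma_t,\sigma_T)\\
&\le h_{t-1}-h_t .
\end{aligned}$$

The sum telescopes, so the average of $I_1,\dots,I_T$ is at most $\delta^2/200$.

Let $\nu_{t,a,b}$ be the law of $(\sigma_T,S_{t-1})$ given $\sigma_{t-1}=a$ and $\sigma_t=b$. If we also condition on $Z_t=z$, this law becomes $\mu_{t,b}+z$. Thus $I_t$ is the expected Kullback–Leibler divergence of $\mu_{t,\sigma_t}+Z_t$ from $\nu_{t,\sigma_{t-1},\sigma_t}$. Pinsker's inequality gives

$$\mathbb E\left[\mathrm{TV}(\mu_{\ell,\sigma_\ell}+Z_\ell,\ \nu_{\ell,\sigma_{\ell-1},\sigma_\ell})^2\right]\le\delta^2/400 .$$

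For triples $(t,a,b)$ of positive probability, define

$$D_{t,a,b}=\{z\in[M]^n:\ \mathrm{TV}(\mu_{t,b}+z,\ \nu_{t,a,b})\le\delta/2\},$$

and let $D=D_{\ell,\sigma_{\ell-1},\sigma_\ell}$. The triangle inequality gives $\rho(z-z')\le\delta$ for $z,z'\in D$. Markov's inequality gives $\Pr[Z_\ell\notin D]\le0.01$.

Call a set *small* if it has fewer than $M^n/(100\cdot2^s)$ elements. Given $\ell=t$ and $\sigma_{t-1}=a$, the block $Z_t$ is still uniform. There are at most $2^s$ sets $D_{t,a,b}$ for this $t$ and $a$, so the small ones together cover at most a $0.01$ fraction of $[M]^n$. Hence the probability that $D$ is small and contains $Z_\ell$ is at most $0.01$. Altogether, $D$ is small with probability at most $0.02$. $\square$

## 4 AN EFFICIENT ATTACK ON ALL ALGORITHMS

### 4.1 THE APPROACH AND THE ALGORITHM

The adversary may be unable to find two elements of $D$, since their difference could be a collision of a cryptographic hash function. She does not need to. She measures gradients of the algorithm's average behavior, and every such gradient is nearly orthogonal to $D-D$.

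She keeps the gradients found so far as the rows of a matrix $A$, and computes a conflict $u,v$ for $A$. If the algorithm does not tell $u$ from $v$, she wins. Otherwise, the segment from $v$ to $u$ reveals a gradient far from the row span of $A$. This cannot happen often, because a large set $D$ cannot be thin in many independent directions.

Let $N\ge100n/\gamma$ be an integer, and set

$$M=N^6,\qquad K=M^2/N,\qquad T=M^5,\qquad\delta=M^{-2},\qquad\xi=5n^2N^2/M .$$

These values satisfy the hypothesis of Lemma 4, and $\xi\le1/20$.

Given a query $q$ and a threshold $\theta$, the *bit* of a trial is 1 if the answer exceeds $M^2\theta$, and 0 otherwise. A *noisy trial at $y$* is a trial at $y+U+U'$, where $U,U'$ are independent and uniform in $[K]^n$. Let $F(y)$ be its expected bit.

---

**Algorithm 1:** Snapshot attack with parameter $d$

1. Play the prefix and take the snapshot. Let $A$ be the matrix with no rows.
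2. Repeat $d$ times:
   - (a) Find a $\gamma$-conflict $(u,v,q,\theta)$ for $A$.
   - (b) Put $h=\lfloor Mu\rfloor-\lfloor Mv\rfloor$ and $y_k=M\lfloor Mv\rfloor+kh$ for $0\le k\le M$.
   - (c) For each $k\in[M]$ and $i\in[n]$, estimate $F(y_k)$ and $F(y_k+e_i)$ from $M^7$ noisy trials each, run on copies. Call the estimates $\widehat F$.
   - (d) Define $g\in\mathbb R^n$ by $g_i=\sum_{k\in[M]}\big(\widehat F(y_k+e_i)-\widehat F(y_k)\big)$.
   - (e) If $M\langle g,u-v\rangle<1/10$, choose $y_0$ or $y_M$ at random, play a noisy trial at it on the real stream, and **stop**. Otherwise, append $g$ as a row of $A$.

---

Every $y_k$ is a convex combination of nonnegative vectors, so all these trials are legal.

### 4.2 ANALYSIS OF THE ATTACK

We first check that the noise makes $F$ smooth, whatever the algorithm does. Write $\Delta_iF(y)=F(y+e_i)-F(y)$ and $\nabla F=(\Delta_iF)_{i\in[n]}$.

**Lemma 5.** *For all $y,w\in\mathbb Z^n$, we have $\|\nabla F(y)\|_\infty\le1/K$ and*

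$$|F(y+w)-F(y)-\langle\nabla F(y),w\rangle|\le2\|w\|_1^2/K^2 .$$

*Proof.* The laws of $U$ and $U+e_i$ are at distance $1/K$. So if $\phi$ takes values in an interval of length $\lambda$, then $|\Delta_i\,\mathbb E\,\phi(y+U)|\le\lambda/K$. Applying this once gives the first claim. Applying it for $U'$ and then for $U$ gives $|\Delta_i\Delta_jF|\le2/K^2$.

Now walk from $y$ to $y+w$ in $m=\|w\|_1$ unit steps. Step $k$ changes $F$ by $\pm\Delta_iF(y')$ for some $i$ and some $y'$ with $\|y'-y\|_1\le k$. Replacing $y'$ by $y$ costs at most $2k/K^2$. The total error is at most $m(m+1)/K^2\le2m^2/K^2$. $\square$

Call an execution *good* if the set $D$ of Lemma 4 exists and every estimate is within $M^{-3}$ of its true value. For $d\le n$ there are at most $M^2$ estimates. By Hoeffding's inequality, each fails with probability at most $2e^{-2M}$. An execution is therefore good with probability at least $0.97$.

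**Lemma 6.** *In every round of a good execution:*

1. $\|g\|_1\le\xi$;
2. $|\langle g,z-z'\rangle|\le\xi$ *for all* $z,z'\in D$;
3. $F(y_M)-F(y_0)\le M\langle g,u-v\rangle+2\xi$.

*Proof.* Each coordinate of $g$ is within $2M^{-2}$ of the corresponding coordinate of $\sum_{k\in[M]}\nabla F(y_k)$. By Lemma 5, $\|g\|_1\le n(M/K+2M^{-2})\le\xi$.

For an integer vector $w$ with $\|w\|_\infty\le M$, Lemma 5 also gives

$$\Big|\langle g,w\rangle-\sum_{k\in[M]}\big(F(y_k+w)-F(y_k)\big)\Big|\le\frac{2n}{M}+M\cdot\frac{2(nM)^2}{K^2}\le\frac{4n^2N^2}{M}.\tag{1}$$

Take $w=z-z'$. By Lemma 3, averaged over the noise, each term of the sum has absolute value at most $\delta$. Since $M\delta=1/M$, the second claim follows.

Finally, take $w=h$. The sum in (1) telescopes to $F(y_M)-F(y_0)$. Since $\|h-M(u-v)\|_\infty\le1$, replacing $h$ by $M(u-v)$ changes the inner product by at most $\|g\|_1\le\xi$. This proves the third claim. $\square$

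We can now prove the main result.

**Theorem 7.** *Consider a stable problem on $n$ elements. Let $\gamma\in(0,1]$, and let $N\ge100n/\gamma$ and $1\le d\le d_\gamma$ be integers. Algorithm 1 performs at most $N^{100}$ operations and wins with probability at least $3/8$ against every algorithm with*

$$s\le d\log N-7$$

*bits of state. This holds for every key and every initial state. The attack runs in time $\operatorname{poly}(N)$, apart from at most $d$ calls to a procedure that finds a $\gamma$-conflict for a rational matrix with fewer than $d$ rows.*

*Proof.* In step (a), the matrix has fewer than $d\le d_\gamma$ rows, so a conflict exists. Counting the prefix as a trial, there are at most $M^9$ trials, each with at most $M^7$ operations. The total is at most $M^{16}\le N^{100}$. The entries of $A$ are rationals with $O(\log N)$ bits, and the time bound follows.

*A good execution stops in step (e).* Suppose that it does not, so $A$ ends with $d$ rows. When a row $g$ is appended, $u-v$ is orthogonal to all earlier rows, $\|u-v\|_2\le2$, and $\langle g,u-v\rangle\ge1/(10M)$. Thus $g$ is at distance at least $1/(20M)$ from the span of the earlier rows. Consequently, $\det(AA^\top)\ge(20M)^{-2d}$. By the Cauchy–Binet formula, some set $J$ of $d$ columns satisfies

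$$|\det A_J|\ge(20M\sqrt n)^{-d}.$$

Fix $z_0\in D$. The set $D+[0,1)^n$ lies in $[0,M)^n$ and has volume $|D|$. By the first two parts of Lemma 6, each of its points $z$ satisfies $\|A(z-z_0)\|_\infty\le2\xi$. For any fixed values of the coordinates outside $J$, this condition confines the remaining coordinates to a set of volume $(4\xi)^d/|\det A_J|$. Therefore

$$\frac{1}{100\cdot2^s}\le\frac{|D|}{M^n}\le(80\sqrt n\,\xi)^d=\left(\frac{400\,n^{5/2}}{N^4}\right)^d\le N^{-d}.$$

This gives $s\ge d\log N-\log100>d\log N-7$, a contradiction.

*Stopping wins with constant probability.* A noisy trial at $y_M$ ends at a vector $x$ with

$$\|x-M^2u\|_1\le2nK\le\gamma M^2/50 .$$

By stability, $\mathrm{lo}_q(x)\ge M^2(\theta+\gamma-\gamma/25)>M^2\theta$. So bit 0 at $y_M$ certifies an invalid answer. In the same way, bit 1 at $y_0$ certifies an invalid answer.

When a good execution stops, Lemma 6 gives $F(y_M)-F(y_0)\le1/10+2\xi\le1/5$. The final trial uses fresh randomness, so it produces a certifying bit with probability

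$$\tfrac12\big(1-F(y_M)\big)+\tfrac12F(y_0)\ge\tfrac25 .$$

The overall probability is at least $0.97\cdot0.4>3/8$. $\square$

Since the initial state is arbitrary, the adversary may delete everything and try again. With $k$ snapshots she wins with probability at least $1-(5/8)^k$. In the other direction, Fact 2 with $Q=N^{100}$ gives a deterministic algorithm with $O(d_\gamma\log N)$ bits and additional error $2\gamma\|x\|_1$.

### 4.3 THE COUNT-MIN AND COUNT SKETCH GUARANTEES

It remains to find conflicts. For point queries we use the following rank bound.

**Fact 8** (Alon (2009)). *There is a constant $c_0>0$ with the following property. Let $\frac1{2\sqrt n}\le\alpha<\frac14$. Suppose that a real $n\times n$ matrix has diagonal entries of absolute value at least $1/2$ and other entries of absolute value at most $\alpha$. Then its rank is at least $c_0\log n/(\alpha^2\log(1/\alpha))$.*

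**Corollary 9.** *There are constants $c,C>0$ such that the following holds. Let $\epsilon\in(0,1/10]$, $|\Omega|\ge\epsilon^{-2}$, and $Q\ge\epsilon^{-C}$. A snapshot adversary with at most $Q$ operations and running time $\operatorname{poly}(Q)$ wins with probability at least $3/8$ against every $\epsilon$-point query algorithm with*

$$s\le c\cdot\frac{\log\min\{|\Omega|,Q\}}{\epsilon^2\log(1/\epsilon)}\cdot\log Q .$$

*Proof.* Set $N=\lfloor Q^{1/100}\rfloor$, $n=\min\{|\Omega|,\lfloor\sqrt N\rfloor\}$, and $\gamma=\epsilon/2$. For large $C$, we have $n\ge\epsilon^{-2}$ and $N\ge100n/\gamma$. Let $d$ be the bound of Fact 8 for $\alpha=2\epsilon$, rounded up.

Let $A$ have fewer than $d$ rows. For each $i$, linear programming duality gives

$$\max\{w_i:\ Aw=0,\ \|w\|_1\le1\}=\min\{\|e_i-b\|_\infty:\ b\in\operatorname{rowspan}A\}.$$

If all $n$ values were at most $2\epsilon$, the minimizers would form a matrix of rank less than $d$, contradicting Fact 8. So by solving $n$ linear programs we find $i$ and $w$ with $Aw=0$, $\|w\|_1\le1$, and $w_i>2\epsilon$.

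Take $u=w^+$ and $v=w^-$. Then $Au=Av$ and

$$\mathrm{lo}_i(u)-\mathrm{hi}_i(v)=w_i-\epsilon\|w\|_1>2\gamma .$$

Choosing $\theta$ as the midpoint gives a $\gamma$-conflict. Theorem 7 now applies. The stated bound follows because $\log N=\Omega(\log Q)$ and $\log n=\Omega(\log\min\{|\Omega|,Q\})$. $\square$

**Corollary 10.** *Let $N\ge800n^2$ be an integer. Consider any algorithm with at most $\frac n2\log N-7$ bits that is required to estimate $x_i$ within $\|x\|_2/4$. A snapshot adversary with $N^{100}$ operations and running time $\operatorname{poly}(N)$ wins against it with probability at least $3/8$.*

*Proof.* Let $A$ have at most $n/2$ rows, and let $P$ be the orthogonal projection onto its kernel. Since $\operatorname{tr}P\ge n/2$, some $i$ has $P_{ii}\ge1/2$. The vector $w=Pe_i$ satisfies $w_i=\|w\|_2^2\in[1/2,1]$. Hence $\|w^+\|_2+\|w^-\|_2\le\sqrt{2w_i}\le2w_i$.

For $u=w^+/n$ and $v=w^-/n$, we get $\mathrm{lo}_i(u)-\mathrm{hi}_i(v)\ge w_i/(2n)\ge1/(4n)$. Apply Theorem 7 with $\gamma=1/(8n)$ and $d=\lfloor n/2\rfloor+1$. $\square$

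## 5 ATTACKS ON SHORT SEEDS AND RANDOM ORACLES

In this section the adversary knows the code of the algorithm and has unbounded computation time.

### 5.1 SHORT SEEDS

An algorithm has a *$\kappa$-bit seed* if it tosses no fresh coins and its key and initial state are determined by $\kappa$ secret random bits. CMS with universal hashing is an example. Against such an algorithm, the adversary can replace trials by predictions, because any outcome she cannot predict teaches her something about the seed. This idea follows the reduction of Stoeckl (2023) from seeded to pseudo-deterministic algorithms.

**Theorem 11.** *In the setting of Theorem 7, suppose that the algorithm has a $\kappa$-bit seed. Then a black-box adversary with $O((\kappa+1)N^{200})$ operations wins with probability at least $1/3$.*

*Proof.* Let $Q_0=N^{100}$ and $\eta=1/(100Q_0)$. A *probe* is the sequence of operations of a prefix followed by a trial, together with a threshold. Once its coins are fixed, Algorithm 1 is a decision tree that examines the bits of at most $Q_0$ probes. If it stops in step (e), its last probe is the one played on the real stream.

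The adversary plays $P=10^4(\kappa+1)Q_0$ phases, each starting at frequency vector zero. From phase $j$ she records only her coins $\omega_j$ and one bit $b_j$.

In phase $j$, she draws $\omega_j$ and walks down the corresponding tree without interacting with the algorithm. For each probe, she computes the distribution of the bit that it would produce from the current state, conditioned on $(\omega_{\le j},b_{<j})$. She then acts as follows.

- If both values have probability at least $\eta$, the probe is *uncertain*. She plays it on the real stream and ends the walk.
- Otherwise, if it is the probe of step (e), she also plays it and ends the walk.
- Otherwise, she continues down the tree with the likelier bit.

Let $b_j$ be the observed bit, or 0 if she played nothing. She ends the phase by deleting all elements. A phase takes at most $2Q_0$ operations.

Let $E_j$ be the event that phase $j$ meets an uncertain probe. It is determined by $(\omega_{\le j},b_{<j})$. Given all her coins $\omega$, the recorded bits are a function of the seed, so

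$$\kappa\ge H(b_1,\dots,b_P\mid\omega)=\sum_jH(b_j\mid\omega_{\le j},b_{<j})\ge\eta\sum_j\Pr[E_j].$$

Hence $\Pr[E_j]\le0.01$ for some $j$.

Compare this phase with a genuine snapshot attack that uses coins $\omega_j$ and starts in the same state. By Theorem 7, that attack wins with probability at least $3/8$. Outside $E_j$, a union bound shows that all predicted bits are correct except with probability $Q_0\eta=0.01$. When they are, both attacks play the same real stream. The adversary therefore wins with probability at least $3/8-0.02>1/3$. $\square$

Taking $N=\lfloor Q^{1/500}\rfloor$, the space bound of Corollary 9 holds against black-box adversaries whenever $\kappa\le\sqrt Q$, with different constants.

### 5.2 THE RANDOM ORACLE MODEL

We now drop the stability assumption. The key is a public random oracle, that is, a finite table of independent uniform entries. As in Impagliazzo and Rudich (1989), the adversary learns the entries that are read often and guesses the rest. To compare her guess with the true oracle, we use the convex distance inequality.

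**Fact 12** (Talagrand (1995)). *Let $E$ be an event in a finite product probability space, and let $t\ge0$. Let $E_t$ consist of the points $O$ for which there are weights $\alpha\ge0$ with $\|\alpha\|_2\le1$ such that $\sum_{j:\,O_j\ne O'_j}\alpha_j\ge t$ for every $O'\in E$. Then $\Pr[E]\Pr[E_t]\le e^{-t^2/4}$.*

**Theorem 13.** *Consider any problem on $n$ elements, and let $W\ge1$. Consider an algorithm with $s$ bits of state that reads at most $\tau\ge1$ oracle entries during initialization and during each operation. At least one of the following holds.*

1. *There is a matrix $A$ with entries in $\{-1,0,1\}$ and at most $s+8$ rows such that, for all $x\in\mathbb N^n$ with $\|x\|_1\le W$, valid answers to all queries can be determined from $Ax$.*
2. *A white-box adversary with $\operatorname{poly}(n,W,\tau)$ operations and oracle calls wins with probability at least $1/3$.*

*Proof.* Assume that the first statement fails. Set $M=n+1$ and $\delta=1/(60W)$, and choose $T=\operatorname{poly}(n,W)$ as Lemma 4 requires. Put

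$$m=\tau nMT,\qquad\beta^2=\frac{\delta^2}{16(2n+6)},\qquad L=\lceil100m/\beta^2\rceil .$$

The adversary plays the prefix and then simulates step 1 of a trial $L$ times. Her *view* consists of all coins used and all oracle entries read so far, in both the real run and the simulations. Given the view, the unread entries of the true oracle $O$ are independent and uniform. She fills them in at random to obtain an oracle $O'$. The pairs (view, $O$) and (view, $O'$) have the same distribution. We write $\rho_O$ and $\rho_{O'}$ for the function $\rho$ at her snapshot under the two oracles.

*The two oracles have almost the same $\rho$.* Let $p_j(O)$ be the probability that step 1 of a trial reads entry $j$ under $O$. Then $\sum_jp_j(O)\le m$. For a fixed oracle and prefix, the expectation over the simulations satisfies

$$\mathbb E\sum_{j\text{ unread}}p_j(O)^2\le\sum_jp_j(O)^2\big(1-p_j(O)\big)^L\le m/L .$$

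Call $O$ *light* if $\sum_{j\text{ unread}}p_j(O)^2\le\beta^2$. By Markov's inequality, $O$ is light with probability at least $0.99$.

Now fix the view. Two runs with the same coins and different oracles agree until they read an entry on which the oracles differ. So any oracles $O_1,O_2$ consistent with the view satisfy

$$|\rho_{O_1}(w)-\rho_{O_2}(w)|\le2\sum_{j:\,O_{1,j}\ne O_{2,j}}p_j(O_1).\tag{2}$$

Let $\lambda_w$ be a median of $\rho_O(w)$ given the view, and let $E$ be the event $\rho_O(w)\le\lambda_w$. Suppose that $O$ is light and $\rho_O(w)\ge\lambda_w+\delta$. Then (2), with weights $p_j(O)/\beta$ on the unread entries, places $O$ in $E_t$ for $t=\delta/(2\beta)$. By Fact 12, this has probability at most $2e^{-2n-6}$. The lower tail is symmetric.

A union bound over $w\in\{-1,0,1\}^n$ costs $4\cdot3^ne^{-2n-6}\le0.01$. The same bounds apply to $O'$. So with probability at least $0.96$,

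$$|\rho_O(w)-\rho_{O'}(w)|\le2\delta\qquad\text{for all }w\in\{-1,0,1\}^n.\tag{3}$$

With probability at least $0.94$, both (3) and the conclusion of Lemma 4 for $O'$ hold. Assume this from now on, and let $D$ be the set given by that lemma.

*The adversary computes a matrix.* Call $I\subseteq[n]$ *free* if every nonzero $w\in\{-1,0,1\}^n$ supported on $I$ has $\rho_{O'}(w)>\delta$. This is an approximate version of a dissociated set in additive combinatorics. The adversary knows $O'$, so she can compute a maximal free set $I$.

The translates $D+\mathbf 1_J$ for $J\subseteq I$ are disjoint, since an intersection would place a nonzero $\mathbf 1_J-\mathbf 1_{J'}$ in $D-D$. They all lie in $[M+1]^n$. Hence

$$2^{|I|}\le100\cdot2^s(1+1/M)^n<2^{s+9}.$$

By maximality, each $i\notin I$ has a vector $w^{(i)}\in\{-1,0,1\}^n$, supported on $I\cup\{i\}$, with $w^{(i)}_i=1$ and $\rho_{O'}(w^{(i)})\le\delta$. Define a matrix $A$ with rows indexed by $I$. Its columns in $I$ form the identity, and its column $i\notin I$ is the restriction of $-w^{(i)}$ to $I$. Then $Aw^{(i)}=0$. Every $w\in\ker A$ equals $\sum_{i\notin I}w_iw^{(i)}$, because the difference lies in $\ker A$ and is supported on $I$.

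*The adversary wins.* Finitely many pairwise intersecting intervals have a common point. Since the first statement fails for $A$, there are therefore $u,v\in\mathbb N^n$ of $\ell_1$ norm at most $W$, with $Au=Av$, whose valid intervals for some query are disjoint. By (3) and subadditivity,

$$\rho_O(u-v)\le\sum_{i\notin I}|u_i-v_i|\,\rho_O(w^{(i)})\le2W\cdot3\delta=\tfrac1{10}.$$

The adversary chooses $u$ or $v$ at random and plays a real trial at it with this query. By Lemma 3, the answer is invalid with probability at least $0.45$. Finally, $0.94\cdot0.45>1/3$. $\square$

As an example, consider testing whether two evolving multisets $a,b\in\mathbb N^k$ are equal, for $k\ge3$. Take $x=(a,b)$ and $W=2k^2$. A correct matrix must give distinct sketches to the vectors $(a,0)$ with $a\in[k]^k$, since otherwise it confuses some $(a,a)$ with some $(a',a)$. Thus $(2k^2+1)^{s+8}\ge k^k$, and so $s\ge k/3-8$. A random oracle alone therefore gives no short public fingerprint of a multiset under updates, although algebraic hardness assumptions do (Bellare and Micciancio (1997)).

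## A THE MATCHING DETERMINISTIC SKETCH

*Proof of Fact 2.* Let $A$ have $d_\gamma$ rows and no $\gamma$-conflict. Conflicts depend only on the kernel, so we may assume that the rows are orthonormal. Obtain $\widetilde A$ by rounding every entry to the nearest multiple of $\eta=\gamma/(4n)$. The sketch stores $\widetilde Ax$ and $\|x\|_1=\sum_ix_i$, which fits in the stated number of bits.

Suppose that nonzero vectors $x,x'$ have the same sketch, and put $u=x/\|x\|_1$ and $v=x'/\|x\|_1$. Then $\|A(u-v)\|_\infty\le\eta$, so the vector $w=A^\top A(u-v)$ has $\|w\|_1\le n\eta=\gamma/4$. The vectors

$$u'=\frac{u+w^-}{1+\|w\|_1},\qquad v'=\frac{v+w^+}{1+\|w\|_1}$$

are nonnegative, have $\ell_1$ norm at most 1, and satisfy $Au'=Av'$. Since $A$ has no conflict, $\mathrm{lo}_q(u')-\mathrm{hi}_q(v')<2\gamma$ for every query $q$. By stability,

$$\mathrm{lo}_q(u)-\mathrm{hi}_q(v)\le2\gamma(1+\|w\|_1)+2\|w\|_1\le4\gamma .$$

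Now consider the finitely many inputs with a given sketch, and widen each of their valid intervals by $2\gamma\|x\|_1$ on both sides. The widened intervals intersect pairwise, so they have a common point. The algorithm outputs that point. $\square$
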